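# A short proof of the pointwise convergence of the Heat Kernel Graph Laplacian on equal area samplings of the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal sampled at $n$ points of the sphere can be filtered with polynomials of a graph Laplacian. For such filters to respect rotations, one wants the graph Laplacian to approach the Laplace-Beltrami operator $\Delta_{\mathbb S^2}$. Milani [6] proved pointwise convergence for the Heat Kernel Graph Laplacian on equal area samplings with patches of size $O(n^{-1/2})$, relying on a result of Belkin and Niyogi for general manifolds.

We give a short proof that needs no such result. It consists of one change of variables and one application of the mean value theorem. It applies to every Lipschitz signal, at every point where the signal is twice differentiable. It allows kernel widths $t_n=n^\beta$ with $\beta\in(-\frac14,0)$, compared with $\beta\in(-\frac15,0)$ in [6]. In an appendix we enlarge the range to $(-\frac12,0)$ and show that, for signals that are only Lipschitz, convergence holds in the sense of distributions.

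## 1 Introduction and general background

### 1.1 Introduction

Graph-based spherical neural networks such as DeepSphere [3] replace the spherical convolution by a polynomial of a graph Laplacian with Gaussian weights. Since $\Delta_{\mathbb S^2}$ commutes with rotations, convergence of the graph Laplacian to $\Delta_{\mathbb S^2}$ gives a reason to expect these networks to be nearly equivariant.

Belkin and Niyogi [1] proved pointwise convergence for points drawn at random on a manifold. The pixels of a spherical image are not random, and the main theorem of Milani [6, Theorem 3.2] treats deterministic equal area samplings. Defferrard et al. [3, Theorem 3.1] state it for patches of size $O(n^{-\alpha})$, $0<\alpha\le\frac12$. Our goal is an elementary and complete proof of both versions.

The rest of this section reviews the earlier proofs. Section 2 defines the operators, Section 3 states and proves the theorem, and Section 4 compares the arguments. The Appendix contains two complements on which the proof does not depend.

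### 1.2 Earlier proofs

**From the graph to an integral.** Following [1], the proofs in [3, 6] first compare the graph Laplacian with an integral operator. They do so patch by patch, through the Lipschitz constant of the integrand. The bound obtained for this constant in [6] grows like $t^{-1/2}$ as the kernel width $t$ goes to $0$.

**From the integral to the Laplace-Beltrami operator.** This is the harder half, and [3, 6] quote it from [1] without proof. The usual argument cuts the integral down to a small ball and passes to normal coordinates. It then bounds the errors made by replacing the chordal distance with the geodesic one, the volume element with the flat one, and the ball with the whole tangent plane. Giné and Koltchinskii [4, Theorem 3.1] give a detailed version, and the recent extension by Xu and Singer [9] also follows the route of [1].

On the sphere, Slevinsky et al. [8] use rotational symmetry to write the eigenvalues of radial integral operators as one-dimensional integrals. They deduce convergence in Sobolev spaces for a different family of kernels.

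**What we borrow.** We keep the division into two halves from [1] and the patch by patch comparison from [6]. The change of variables is Archimedes' theorem on the area of a spherical cap. Describing $\Delta_{\mathbb S^2}$ by means over small circles, and studying radial kernels through these means, is classical; see Rudin [7] and Berens et al. [2]. We also exploit the smallness of $f(y)-f(x)$ near $y$, as is done in variance estimates for random samplings [4, 5]. Our contribution is to show that these facts suffice.

## 2 Discrete and continuous Laplacians on the sphere

Let $\|\cdot\|$ be the Euclidean norm of $\mathbb R^3$ and let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S^2$. For a Lipschitz function $f:\mathbb S^2\to\mathbb R$, let $C_f$ be its Lipschitz constant with respect to $\|\cdot\|$.

**Definition 2.1** (Equal area sampling [3, 6]). Points $x_0,\dots,x_{n-1}\in\mathbb S^2$ form an *equal area sampling* if they come with a partition of $\mathbb S^2$ into measurable patches $\sigma_i\ni x_i$ with $\mu(\sigma_i)=1/n$. We set
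$$d^{(n)}=\max_i\ \sup_{x\in\sigma_i}\|x-x_i\|.$$

This is the convention of [3]. In [6] a patch is measured by the radius of the smallest ball containing it, which changes $d^{(n)}$ by a factor of at most $2$.

**Definition 2.2** (Heat Kernel Graph Laplacian and its integral version [1]). Given $t>0$, $y\in\mathbb S^2$ and a continuous $f$, put
$$g(x)=e^{-\frac{\|x-y\|^2}{4t}}\big(f(y)-f(x)\big),$$
$$L_n^tf(y)=\frac1n\sum_{i=0}^{n-1}g(x_i),\qquad L^tf(y)=\int_{\mathbb S^2}g\,d\mu .$$

**The Laplace-Beltrami operator.** Take spherical coordinates $x(\theta,\phi)$ with north pole $y$, so that $d\mu=\frac1{4\pi}\sin\theta\,d\theta\,d\phi$, and write $e_\phi=(\cos\phi,\sin\phi)^\top$. We call $f$ *twice differentiable at $y$* if it has a second order Taylor expansion there:
$$f(x(\theta,\phi))=f(y)+\theta\,b^\top e_\phi+\tfrac12\theta^2\,e_\phi^\top He_\phi+o(\theta^2)\tag{1}$$
as $\theta\to0$, uniformly in $\phi$. The meridians are the unit speed geodesics from $y$, so $b$ and $H$ are the gradient and the Hessian of $f$ at $y$, and
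$$\Delta_{\mathbb S^2}f(y)=-\operatorname{tr}H .$$
This is the sign that makes $\Delta_{\mathbb S^2}$ positive semidefinite, like the graph Laplacian. Every function that is $C^2$ near $y$ satisfies (1).

## 3 Pointwise convergence on equal area samplings

### 3.1 Statement of the theorem

**Theorem 3.1.** *Consider a sequence of equal area samplings of $\mathbb S^2$ with $n\to\infty$ points, and widths $t_n>0$ such that $t_n\to0$ and $d^{(n)}/t_n^2\to0$. For every Lipschitz $f:\mathbb S^2\to\mathbb R$ and every $y\in\mathbb S^2$ at which $f$ is twice differentiable,*
$$\lim_{n\to\infty}\frac{|\mathbb S^2|}{4\pi t_n^2}\,L_n^{t_n}f(y)=\Delta_{\mathbb S^2}f(y).$$
*In particular, if $d^{(n)}\le Cn^{-\alpha}$ with $\alpha>0$, one can take $t_n=n^\beta$ for any $\beta\in(-\frac\alpha2,0)$. For $d^{(n)}\le C/\sqrt n$ this range is $(-\frac14,0)$.*

*Remark.* The statement printed in [6] needs two corrections.

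- Its normalization has $t_n$ where $t_n^2$ is meant. The proof in [6] and the statement in [3] both have $t_n^2$.
- It leaves implicit that $\Delta_{\mathbb S^2}f(y)$ must exist. The Lipschitz condition does not ensure this, and without it the left-hand side can diverge (Section 5.2).

Nothing proved in [6] is lost, since the proof there invokes a result stated for $f\in C^\infty$.

### 3.2 Proof of the theorem

We begin with the integral operator.

**Proposition 1.** *If $f$ is continuous on $\mathbb S^2$ and twice differentiable at $y$, then $t^{-2}L^tf(y)\to\Delta_{\mathbb S^2}f(y)$ as $t\to0$.*

*Proof.* Replace $\theta$ by the variable $s=\frac14\|x-y\|^2=\sin^2\frac\theta2\in[0,1]$. The kernel becomes $e^{-s/t}$. Since $ds=\frac12\sin\theta\,d\theta$, the measure becomes $d\mu=ds\,\frac{d\phi}{2\pi}$. For $0<s\le1$ define
$$q(s)=\frac1s\int_0^{2\pi}\big(f(y)-f(x(\theta,\phi))\big)\frac{d\phi}{2\pi}.$$
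Integrating first in $\phi$ and then substituting $s=tu$ gives the identity
$$\frac1{t^2}L^tf(y)=\frac1{t^2}\int_0^1e^{-s/t}\,s\,q(s)\,ds=\int_0^{1/t}ue^{-u}\,q(tu)\,du.\tag{2}$$

The mean of $e_\phi$ over $\phi$ is $0$, and the mean of $e_\phi^\top He_\phi$ is $\frac12\operatorname{tr}H$. Hence, by (1),
$$q(s)=\frac{-\frac14\theta^2\operatorname{tr}H+o(\theta^2)}{\sin^2(\theta/2)}\ \xrightarrow{\ s\to0\ }\ \Delta_{\mathbb S^2}f(y).$$
Thus $q$ is bounded near $0$, and it is bounded elsewhere because $|q(s)|\le2\|f\|_\infty/s$. Since $\int_0^\infty ue^{-u}du=1$, dominated convergence in (2) gives the claim. $\square$

Next we compare the sum with the integral. The kernel becomes steep as $t\to0$, but only where $f(y)-f(x)$ is small. As a result, the Lipschitz constant of their product stays bounded.

**Proposition 2.** *For every equal area sampling, every Lipschitz $f$, every $y\in\mathbb S^2$ and every $t>0$,*
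$$|L_n^tf(y)-L^tf(y)|\le2C_f\,d^{(n)}.$$

*Proof.* Let $k(r)=e^{-r^2/4t}$. Take $x,x'\in\mathbb S^2$, named so that $r=\|x-y\|\le r'=\|x'-y\|$. Then
$$g(x)-g(x')=k(r')\big(f(x')-f(x)\big)+\big(k(r)-k(r')\big)\big(f(y)-f(x)\big).$$
By the mean value theorem, $k(r)-k(r')=(r'-r)\frac{\rho}{2t}k(\rho)$ for some $\rho\in[r,r']$. Moreover $k(r')\le k(\rho)$, $\ r'-r\le\|x-x'\|$ and $|f(y)-f(x)|\le C_f\,\rho$. Therefore
$$|g(x)-g(x')|\le C_f\Big(1+\frac{\rho^2}{2t}\Big)e^{-\frac{\rho^2}{4t}}\,\|x-x'\|\le2C_f\|x-x'\|,\tag{3}$$
where the last step is $1+2v\le2e^v$. Each patch has measure $1/n$, so
$$|L_n^tf(y)-L^tf(y)|\le\sum_i\int_{\sigma_i}|g(x_i)-g(x)|\,d\mu(x)\le2C_f\,d^{(n)}.\tag{4}$$
$\square$

*Proof of Theorem 3.1.* We have $|\mathbb S^2|=4\pi$. By Proposition 2, $t_n^{-2}L_n^{t_n}f(y)$ differs from $t_n^{-2}L^{t_n}f(y)$ by at most $2C_f\,d^{(n)}/t_n^2$, which tends to $0$. By Proposition 1, $t_n^{-2}L^{t_n}f(y)$ tends to $\Delta_{\mathbb S^2}f(y)$. $\square$

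## 4 Conclusions

### 4.1 Comparison of the two proofs

Table 1 sets Section 3.2 against the proof of [6], including the part quoted there from [1].

| Step | [6] together with [1] | This work |
|---|---|---|
| Restriction to a small ball | tail estimates | not needed |
| Chordal distance in the kernel | compared with the geodesic distance to fourth order | the kernel is exactly $e^{-s/t}$ |
| Volume element | expanded in normal coordinates | exactly $ds\,d\phi/2\pi$ |
| Gradient term | cancels up to errors that must be bounded | cancels on each circle |
| Lipschitz bound for $g$ | of order $t^{-1/2}$ | $2C_f$ |
| Regularity used | $C^\infty$ | Lipschitz, twice differentiable at $y$ |
| Range of $\beta$ for $d^{(n)}\le C/\sqrt n$ | $(-\frac15,0)$ | $(-\frac14,0)$ |

*Table 1: The steps of the two proofs.*

### 4.2 Final considerations

The proof is short because, on $\mathbb S^2$, the number $s=\frac14\|x-y\|^2$ in the exponent of the kernel is also the measure of the cap centered at $y$ whose boundary passes through $x$. This is a property of the round sphere, so our argument does not replace [1] on general manifolds. As in [6], the result concerns the full graph, and we make no claim about eigenvalues or eigenvectors.

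## 5 Appendix

### 5.1 Narrower kernels

The last step of (3) discards the decay of the kernel. Keeping it gains a factor $t$.

**Proposition 3.** *Under the hypotheses of Proposition 2, with $d=d^{(n)}$,*
$$|L_n^tf(y)-L^tf(y)|\le16\,C_f\,d\,t\,e^{d^2/8t}.$$
*Consequently, Theorem 3.1 holds whenever $t_n\to0$ and $d^{(n)}/t_n\to0$. For $d^{(n)}\le C/\sqrt n$ this allows every $\beta\in(-\frac12,0)$.*

*Proof.* Let $x\in\sigma_i$ and $s=\frac14\|x-y\|^2$, and apply the first inequality of (3) to $x$ and $x_i$. The number $\rho$ lies between $\|x-y\|$ and $\|x_i-y\|$, so $4s\le(\rho+d)^2\le2\rho^2+2d^2$. Using $1+2v\le4e^{v/2}$ we get
$$|g(x_i)-g(x)|\le4C_f\,d\,e^{-\rho^2/8t}\le4C_f\,d\,e^{d^2/8t}\,e^{-s/4t}.$$
Insert this in the first inequality of (4), and use $\int_{\mathbb S^2}e^{-s/4t}d\mu=\int_0^1e^{-s/4t}ds\le4t$. This gives the bound.

If $d^{(n)}/t_n\to0$, then also $(d^{(n)})^2/t_n\to0$, because $d^{(n)}\le2$. The bound divided by $t_n^2$ therefore tends to $0$, and Proposition 1 completes the proof. $\square$

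### 5.2 Signals that are only Lipschitz

The expansion (1) served only to show that $q$ has a finite limit at $0$. Theorem 3.1 therefore holds, with the same proof, at every point where this limit exists, if $\Delta_{\mathbb S^2}f(y)$ is read as the generalized Laplacian $\lim_{s\to0}q(s)$.

Some condition at $y$ is necessary. The Lipschitz function $f(x)=\|x-y\|$ has $q(s)=-2/\sqrt s$. The identity (2) holds for every continuous $f$, and here it gives
$$\frac1{t^2}L^tf(y)=-\frac2{\sqrt t}\int_0^{1/t}\sqrt u\,e^{-u}\,du\ \xrightarrow{\ t\to0\ }\ -\infty .$$
By Proposition 3, $t_n^{-2}L_n^{t_n}f(y)\to-\infty$ whenever $t_n\to0$ and $d^{(n)}/t_n\to0$.

For an arbitrary Lipschitz function, $\Delta_{\mathbb S^2}f$ is still defined as a distribution. In that sense no further hypothesis on $f$ is needed.

**Proposition 4.** *Consider equal area samplings and widths with $t_n\to0$ and $d^{(n)}/t_n\to0$. For every Lipschitz $f$ and every $\psi\in C^2(\mathbb S^2)$,*
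$$\lim_{n\to\infty}\int_{\mathbb S^2}\psi\;\frac{L_n^{t_n}f}{t_n^2}\,d\mu=\int_{\mathbb S^2}f\,\Delta_{\mathbb S^2}\psi\,d\mu .$$

*Proof.* The bound of Proposition 3 is uniform in $y$, so we may replace $L_n^{t_n}$ by $L^{t_n}$. The kernel is symmetric, so $\int\psi\,L^tf\,d\mu=\int f\,L^t\psi\,d\mu$.

Let $M$ bound the operator norm of the Hessian of $\psi$ on $\mathbb S^2$. By Taylor's formula along the meridians from any point $y$, the function $q$ associated with $\psi$ satisfies
$$|q(s)|\le\frac{M\theta^2}{2\sin^2(\theta/2)}\le\frac{\pi^2M}2 .$$
By (2), $|t^{-2}L^t\psi|\le\pi^2M/2$ everywhere. By Proposition 1, $t^{-2}L^t\psi\to\Delta_{\mathbb S^2}\psi$ pointwise. The result follows by dominated convergence. $\square$
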